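\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\Om}{\boldsymbol{\Omega}}

\title{A Short Proof of Unique Sensor Network Localization
under Small Range and Anchor Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

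\begin{abstract}
Sensor network localization (SNL) from noisy ranges and inaccurate anchors
leads to a potential game with a non-convex quartic potential. Xu et al.\
showed that, for a generically globally rigid network and small errors, the
Nash equilibrium (NE) minimizing this potential is unique and lies near the
actual positions. We give a short proof from the definitions. A symmetry of
edge lengths along a line and one compactness argument yield a single
inequality, from which both uniqueness and a linear error bound follow. No
implicit function theorem, rigidity-matrix theorem, or splitting into near
and far regions is needed. The original statement identifies NE with
minimizers of the potential. We show by an example that it is false without
this identification, and that uniqueness among all NE holds for small noise
exactly when it holds for zero noise.
\end{abstract}

\section{Introduction}

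The readings of a wireless sensor network are of little use for monitoring or
tracking unless one knows where they were taken. Usually a few nodes, the
anchors, have known positions, and nearby nodes measure their mutual
distances. Sensor network localization (SNL) asks for the remaining positions.
It can be modeled as a potential game \cite{monderer,xu-global}: every
non-anchor node chooses a position to fit its own measurements, and the
potential is the total misfit of the network.

With exact data, generic global rigidity of the sensing graph makes the answer
unique \cite{eren}. Several works ask what remains of this under noise. For
exact anchors, Anderson et al.\ \cite{anderson} proved that the least-squares
estimate is unique and has error at most proportional to the noise, provided
the noise is small. Xu et al.\ \cite[Theorem 2]{xu} allowed anchor errors as
well and stated the result in terms of the Nash equilibrium (NE) of the game.
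For lateration graphs without anchors, Arias-Castro and Vishwanath
\cite{arias} obtained an error bound by placing the nodes one at a time.

The proof in \cite{xu} has several stages. It takes noiseless uniqueness from
\cite{eren} and the full column rank of the reduced rigidity matrix from
\cite{anderson}. The latter fact is usually derived from the Asimow--Roth
theorem \cite{asimow}. The proof then computes the Hessian and applies the
implicit function theorem to produce a local minimizer. Finally, it excludes
distant competitors through two auxiliary minimization problems and the
continuous dependence of an optimal value on the noise level.

Our objective is a simpler proof of this theorem. We expand the potential
exactly along the segment between any two feasible profiles, however far
apart. At the actual positions and zero noise, the remainder is a positive sum
of squares. By compactness it stays positive whenever the noise and the
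potential are small, and the theorem follows at once. The argument uses no
result of rigidity theory. We also make precise in which sense the NE is
unique, since the printed statement cannot be read literally
(Section~\ref{sec:questions}).

One ingredient is borrowed. The symmetry used in Appendix~\ref{app:thm1} is
the classical averaging principle for frameworks; see Connelly and Whiteley
\cite{coning} and \cite[Theorem 2.11]{izmestiev}. Connelly, Gortler and Theran
\cite[Section 5.4]{cgt} also use it to contradict generic global rigidity. We
apply it along a single line, which excludes a second solution and an
infinitesimal flex in one step. Related lower bounds for a quartic edge energy
near a framework appear in \cite{almost}.

\section{Problem Formulation}

This section recalls the model of \cite{xu} and the statement to be proved.
That paper works in $\R^n$ with $n=2$; here $n$ is arbitrary.

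\subsection{Noiseless SNL problem}

Let $\mathcal G=(\mathcal N_s\cup\mathcal N_a,\E)$ be an undirected graph with
$N$ non-anchor nodes $\mathcal N_s$ and $M$ anchors $\mathcal N_a$. Node $i$
has actual position $x_i^\star\in\R^n$, and
$d_{ij}^\star=\|x_i^\star-x_j^\star\|$. Two nodes are adjacent if both are
anchors or if their distance is at most a sensing radius $R_s$. Write
$\E_{ss}$ for the edges with no anchor end, $\E_{as}$ for those with exactly
one, and $\E_0=\E_{ss}\cup\E_{as}$. Each edge is counted once. Given
$x_l=x_l^\star$ for $l\in\mathcal N_a$, the noiseless problem is to find
$\x=\operatorname{col}\{x_i\}_{i\in\mathcal N_s}\in\R^{nN}$ with
\begin{equation}\label{eq:exact}
\|x_i-x_j\|^2=d_{ij}^{\star2},\qquad (i,j)\in\E_0 .
\end{equation}
One solution is $\x^\star=\operatorname{col}\{x_i^\star\}_{i\in\mathcal N_s}$.

\subsection{Noisy SNL problem}

Anchor $l$ is now reported at $x_l=x_l^\star+\epsilon_l$. The measured squared
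distances on $\E_{ss}$ and $\E_{as}$ are, respectively,
\begin{align}
d_{ij}^2&=d_{ij}^{\star2}+\mu_{ij},\label{eq:dss}\\
d_{il}^2&=d_{il}^{\star2}+\|\epsilon_l\|^2
 -2d_{il}^\star\|\epsilon_l\|\cos\theta_{il}+e_{il}\notag\\
&=\|x_i^\star-x_l^\star-\epsilon_l\|^2+e_{il}.\label{eq:das}
\end{align}
Here $\theta_{il}$ is the angle between $x_i^\star-x_l^\star$ and
$\epsilon_l$, so the last equality is the law of cosines. Stack the errors
into vectors $\bmu,\be,\beps$, and put $\w=(\bmu,\be,\beps)$. With
$x_{ij}=x_i-x_j$, the noisy problem reads
\begin{equation}\label{eq:noisy}
\rho_{ij}:=\|x_{ij}\|^2-d_{ij}^2=0,\qquad (i,j)\in\E_0 .
\end{equation}

\subsection{Potential game formulation}

Player $i\in\mathcal N_s$ chooses $x_i$ in a compact convex set $\Omega_i$.
Its cost $J_i$ is the sum of $\rho_{ij}^2$ over the edges at $i$. Let
$\Om=\prod_i\Omega_i$ and
\begin{equation}\label{eq:Phi}
\Phi(\x)=\sum_{(i,j)\in\E_0}\rho_{ij}^2 .
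\end{equation}
A move by player $i$ alone changes $J_i$ and $\Phi$ by the same amount, so
$\Phi$ is a potential. By \eqref{eq:dss} and \eqref{eq:das}, $\Phi$ is a
polynomial in $(\x,\w)$, and
\begin{equation}\label{eq:star}
\Phi(\x^\star)=\|\bmu\|^2+\|\be\|^2\le\|\w\|^2 .
\end{equation}

\begin{definition}\label{def:NE}
A profile $\x\in\Om$ is an \emph{NE} if each $x_i$ minimizes $J_i$ over
$\Omega_i$ while the other players stay fixed. It is a \emph{local NE} if each
$x_i$ is a local minimizer.
\end{definition}

Every minimizer of $\Phi$ over $\Om$ is an NE, and every NE is a local NE. The
rigidity terms below are defined in Appendix~\ref{app:graph}.

\begin{assumption}\label{as}
The graph $\mathcal G$ is generically globally rigid. The actual configuration
is generic, $M\ge n+1$, and $\x^\star\in\Om$.
\end{assumption}

The first sentence is Assumption 1 of \cite{xu}. The second records
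conventions used in Appendices I, III and IV of that paper, respectively.

\subsection{Existence, uniqueness, and errors of the solution}
\label{sec:questions}

Theorem 2 of \cite{xu} asserts that there are $\delta,a,b,c>0$ such that,
whenever
\begin{equation}\label{eq:small}
a\|\bmu\|^2+b\|\be\|^2+c\|\beps\|^2<\delta,
\end{equation}
the game has a unique NE $\x^\Diamond$, this NE equals the solution
$\x^\ddagger$ of the noisy problem, and $\|\x^\Diamond-\x^\star\|^2<\delta$.

Two terms need care. First, \cite[Appendix II]{xu} identifies an NE with a
global minimizer of $\Phi$, and \cite[Appendix IV]{xu} proves the uniqueness of
this minimizer. Second, \eqref{eq:noisy} may have no exact solution, so
$\x^\ddagger$ has to mean a least-squares solution, that is, a minimizer of
$\Phi$ over $\Om$. It solves \eqref{eq:noisy} exactly whenever some point of
$\Om$ does. Section~\ref{sec:ex} shows that the assertion is false if either
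convention is dropped. We therefore answer two questions.
\begin{enumerate}[(i)]
\item Why is the minimizing NE unique and close to $\x^\star$?
\item When is it the only NE in the sense of Definition~\ref{def:NE}?
\end{enumerate}

\section{Existence and Uniqueness of NE}

We begin with exact data. For a displacement
$\bu=\operatorname{col}\{u_i\}_{i\in\mathcal N_s}$, set $u_l=0$ at the anchors
and $u_{ij}=u_i-u_j$. Moving $\x$ to $\x+t\bu$ adds $t\,g_{ij}$ to
$\|x_{ij}\|^2$, where
\begin{equation}\label{eq:g}
g_{ij}=2x_{ij}^{T}u_{ij}+t\|u_{ij}\|^2 .
\end{equation}
The next theorem restates two known facts in the form we need. A direct proof
is in Appendix~\ref{app:thm1}.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as} hold and $\w=0$. Then
\begin{enumerate}[i)]
\item $\x^\star$ is the only solution of \eqref{eq:exact};
\item at $\x=\x^\star$, for every $\bu\ne0$ and every $t\in\R$, some edge of
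$\E_0$ has $g_{ij}\ne0$.
\end{enumerate}
\end{theorem}

Noise is handled by one inequality, proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem}
Under Assumption~\ref{as}, there is $\lambda\in(0,1]$ such that, if
$\|\w\|^2<\lambda$, $\x\in\Om$ and $\Phi(\x)<\lambda$, then for all
$\y\in\Om$,
\begin{equation}\label{eq:key}
\Phi(\y)\ge\Phi(\x)+\nabla\Phi(\x)^T(\y-\x)+\lambda\|\y-\x\|^2 .
\end{equation}
\end{lemma}

Although $\Phi$ is not convex, it thus lies above its tangent plane on the
whole of $\Om$ whenever the point of tangency has small potential. This gives
the main theorem; see Appendix~\ref{app:thm2}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, take $a=b=c=1/\lambda$ and any $\delta\in(0,1]$. If
\eqref{eq:small} holds, then
\begin{enumerate}[i)]
\item $\Phi$ has a unique minimizer $\x^\Diamond=\x^\ddagger$ over $\Om$; it is
an NE, and it is the only local NE with $\Phi<\lambda$;
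\item $\|\x^\Diamond-\x^\star\|^2\le(\|\bmu\|^2+\|\be\|^2)/\lambda<\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Genericity and rigidity enter only through Theorem~\ref{thm:exact}. For
$t\ne0$, its part ii) follows from part i). For $t=0$, it says that the
reduced rigidity matrix has full column rank. Hence Theorem~\ref{thm:main}
also holds for every non-generic network with these two properties, which are
the ones the proof in \cite{xu} starts from.
\end{remark}

\begin{remark}
Minimization over all of $\R^{nN}$ is covered too. Every node is joined to an
anchor by a path, since otherwise translating its component would contradict
Theorem~\ref{thm:exact}. So the conditions $\Phi(\x)<1$ and $\|\w\|\le1$
confine $\x$ to a fixed bounded set, and it suffices to choose $\Om$
containing that set.
\end{remark}

Taking $\delta=1$ gives the two special cases treated in
\cite[Corollaries 1 and 2]{xu}.

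\begin{corollary}\label{cor:cases}
Let Assumption~\ref{as} hold. If $\beps=0$ and
$\|\bmu\|+\|\be\|<\sqrt\lambda$, then the unique minimizer satisfies
$\|\x^\Diamond-\x^\star\|\le(\|\bmu\|+\|\be\|)/\sqrt\lambda$. If $\bmu=0$,
$\be=0$ and $\|\beps\|<\sqrt\lambda$, then it equals $\x^\star$.
\end{corollary}

The anchor error is absent from these bounds because \eqref{eq:das} defines
$e_{il}$ relative to the reported anchor. If one writes
$d_{il}^2=d_{il}^{\star2}+e'_{il}$ instead, it reappears through
$|e_{il}|\le|e'_{il}|+2d_{il}^\star\|\epsilon_l\|+\|\epsilon_l\|^2$.

The next result answers question (ii). It is proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:all}
In Theorem~\ref{thm:main}, for all sufficiently small $\delta$,
\begin{enumerate}[i)]
\item $\x^\Diamond$ is the only local NE with $\|\x-\x^\star\|^2<\delta$;
\item $\x^\Diamond$ is the only NE in $\Om$, provided that $\x^\star$ is the
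only NE of the noiseless game.
\end{enumerate}
\end{corollary}

The proviso in ii) is necessary, because $\w=0$ satisfies \eqref{eq:small}.
Under Assumption~\ref{as}, we therefore obtain uniqueness among all NE for
every network for which it is true.

\section{Examples}\label{sec:ex}

The following examples justify the conventions of
Section~\ref{sec:questions} and play no part in the proofs. The first uses the
familiar flip across nearly collinear nodes \cite{moore}. For the anchor-free
version of $\Phi$, non-global local minimizers are constructed in
\cite{song,criscitiello}.

\emph{A second NE.} Take $n=2$, $N=4$, $M=3$, $\Omega_i=[-5,5]^2$ and
$R_s=20$. For nodes in this square the graph is complete, and hence
generically globally rigid. First place the anchors at $(-1,0)$, $(0,0)$,
$(1,0)$ and node $i$ at $(i,1)$ for $i=1,\dots,4$. Call the resulting
noiseless potential $\Phi_0$. At a zero of $\Phi_0$, the anchor distances
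force $x_i=(i,\pm1)$, and the other distances force a common sign. So $\Phi_0$
has exactly two zeros. In particular, genericity cannot simply be deleted from
Assumption~\ref{as}.

Let $\Om^-\subset\Om$ consist of the profiles whose second coordinates are all
$\le0$. Let $C\subset\Om$ consist of those having a second coordinate $\ge0$
and a second coordinate $\le0$. The set $C$ is compact and contains neither
zero, so $\gamma=\min_C\Phi_0>0$.

Generic configurations are dense. Choose one in the square, so near the
configuration above that its non-anchor nodes have second coordinates
exceeding $1/2$ and its noiseless potential satisfies $|\Phi-\Phi_0|<\gamma/2$
on $\Om$. Then Assumption~\ref{as} holds, and the last inequality persists for
all sufficiently small $\w$. Let $\z$ minimize $\Phi$ over $\Om^-$. Since
$\Om^-$ contains a zero of $\Phi_0$,
\[
\Phi(\z)<\gamma/2<\min\nolimits_C\Phi .
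\]
A move from $\z$ by one player either stays in $\Om^-$ or enters $C$, and in
neither case does $\Phi$ decrease. Thus $\z$ is an NE with
$\|\z-\x^\star\|^2>1$, so it differs from $\x^\Diamond$.

\emph{No exact solution.} In the same generic network, take $\beps=0$, $\be=0$
and any $\mu_{12}\ne0$. The distances to the three non-collinear anchors force
$\x=\x^\star$ in \eqref{eq:noisy}. But then $\rho_{12}=-\mu_{12}\ne0$.

\section{Concluding Remarks}

We have reduced the uniqueness and accuracy of noisy localization to
inequality \eqref{eq:key}, and derived that inequality from the definition of
generic global rigidity. One constant $\lambda$ gives the noise threshold, the
error bound, and a lower bound on the potential of every other equilibrium.
Like the threshold in \cite{xu}, it is defined by a non-convex minimization.
We have not addressed how to compute it efficiently.

\appendices

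\section{Graph Theory}\label{app:graph}

A \emph{configuration} $\p$ assigns a point $p_i\in\R^n$ to every node,
anchors included. It is \emph{generic} if no nonzero polynomial with rational
coefficients vanishes at its coordinates. The graph $\mathcal G$ is
\emph{generically globally rigid} if the following holds for every generic
$\p$ and every $\q$: when $\|p_i-p_j\|=\|q_i-q_j\|$ on all edges, the same is
true for all pairs of nodes. These are the definitions used in \cite{xu}.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:thm1}

Let $\p$ be any generic configuration, and let $\q$ have the same anchor
positions and the same lengths on $\E_0$. We claim that $\q=\p$. All edge
lengths agree, so all pairwise distances agree. If $q_i\ne p_i$, then every
anchor lies on the hyperplane bisecting $p_i$ and $q_i$. This is impossible
for $n+1$ generic points, since affine dependence is the vanishing of a
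determinant. The claim follows, and applying it to the actual configuration
gives i).

For ii), suppose that all $g_{ij}$ vanish, and define $\p(s)$ by
$p_i(s)=x_i^\star+su_i$. On every edge of $\E_0$,
\[
\|p_i(s)-p_j(s)\|^2=d_{ij}^{\star2}+s(s-t)\|u_{ij}\|^2 .
\]
Hence $\p(s)$ and $\p(t-s)$ have the same anchors and the same edge lengths.
For each of the countably many nonzero rational polynomials $f$, the
polynomial $s\mapsto f(\p(s))$ is nonzero at $s=0$, so it has finitely many
roots. We can therefore choose $s\ne t/2$ with $\p(s)$ generic. The claim
gives $\p(s)=\p(t-s)$, that is, $(2s-t)\bu=0$. This contradicts $\bu\ne0$.
\hfill$\square$

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

Moving $\x$ to $\x+t\bu$ replaces $\rho_{ij}$ by $\rho_{ij}+t\,g_{ij}$.
Squaring and summing over $\E_0$ gives the identity
\begin{equation}\label{eq:expand}
\Phi(\x+t\bu)=\Phi(\x)+t\,\nabla\Phi(\x)^T\bu+t^2\Psi,
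\end{equation}
where $\nabla\Phi(\x)^T\bu=4\sum\rho_{ij}x_{ij}^Tu_{ij}$ and
\[
\Psi=\sum_{(i,j)\in\E_0}\bigl(g_{ij}^2+2\rho_{ij}\|u_{ij}\|^2\bigr).
\]
Consider the continuous function
\[
h(\x,\w,\bu,t)=\max\{\|\w\|^2,\ \Phi(\x),\ \Psi\}
\]
on the compact set given by $\x\in\Om$, $\|\w\|\le1$, $\|\bu\|=1$ and
$0\le t\le\operatorname{diam}\Om$. It is positive there. Indeed, if $\w=0$ and
$\Phi(\x)=0$, then all $\rho_{ij}$ vanish, and Theorem~\ref{thm:exact} gives
$\x=\x^\star$ and $\Psi=\sum g_{ij}^2>0$. So $h\ge\lambda$ on this set for some
$\lambda\in(0,1]$.

If $\|\w\|^2<\lambda$ and $\Phi(\x)<\lambda$, this forces $\Psi\ge\lambda$.
Write $\y-\x=t\bu$ with $t=\|\y-\x\|$ and $\|\bu\|=1$. Then \eqref{eq:expand}
gives \eqref{eq:key}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm2}

Condition \eqref{eq:small} says that $\|\w\|^2<\lambda\delta\le\lambda$. By
compactness, $\Phi$ has a minimizer over $\Om$. It is an NE, and its potential
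is below $\lambda$ by \eqref{eq:star}.

Now let $\x$ be any local NE with $\Phi(\x)<\lambda$, and let $\y\in\Om$. Since
$\Omega_i$ is convex, $\nabla_{x_i}\Phi(\x)^T(y_i-x_i)\ge0$ for each player
$i$. Summing over $i$ and using \eqref{eq:key}, we get
\[
\Phi(\y)\ge\Phi(\x)+\lambda\|\y-\x\|^2 .
\]
Thus $\x$ is the unique minimizer, which proves i). Taking $\y=\x^\star$ gives
\[
\lambda\|\x^\Diamond-\x^\star\|^2\le\Phi(\x^\star)
=\|\bmu\|^2+\|\be\|^2<\lambda\delta,
\]
which proves ii). \hfill$\square$

\section{Proof of Corollary~\ref{cor:all}}\label{app:cor}

The polynomial $\Phi$ vanishes at $(\x,\w)=(\x^\star,0)$. For small $\delta$,
it is therefore below $\lambda$ whenever $\|\x-\x^\star\|^2<\delta$ and
$\|\w\|^2<\lambda\delta$. Theorem~\ref{thm:main} now gives i).

If ii) failed for arbitrarily small $\delta$, Theorem~\ref{thm:main} would give
errors $\w^k\to0$ and corresponding NE $\x^k$ of potential at least $\lambda$.
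A subsequence of $\x^k$ converges in $\Om$. The inequalities defining an NE
pass to the limit, so the limit is an NE of the noiseless game with potential
at least $\lambda$. It differs from $\x^\star$, contrary to the proviso.
\hfill$\square$

\end{document}
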